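# The Breakdown Number of the Sparse Group Lasso in High Dimensional Change-Point Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the sparse group Lasso (SGL) estimator of Zhang, Geng and Lai for linear regression with change-points, given $n$ observations of $p$ Gaussian features. This estimator can accommodate a gross outlier by two spurious change-points, and we ask whether the damage stays near the outlier. We prove that $k$ corrupted responses can make the fitted coefficients unbounded up to distance $p^{1-1/(4k)+o(1)}$. They cannot do so farther away, whatever their sizes and positions and whatever the regularization parameter. For $p=n^a$ with $a>1$, the least number of outliers that ruins half of the fit is therefore $\lceil a/(4(a-1))\rceil$, provided this ratio is not an integer. In particular, one outlier is absorbed if $a<4/3$ and can ruin almost the whole fit if $a>4/3$. For $a\le1$ the number is $n^{1-a+o(1)}$. Below the threshold we find the exact exponent of the worst-case error: $k$ separated outliers cost as much as $p^{1-1/(4k)}$ nonzero coefficients. We also extend the breakdown results to a class of general linear models, and show that one additional penalty term replaces $4k$ by $k$.

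**Index Terms**—Breakdown point; Change-point estimation; High dimensional regression; Phase transition; Sparse group Lasso.

## I. INTRODUCTION

Regression coefficients often change during the observation period. A popular convex method for locating the changes gives each time its own coefficient vector and penalizes the increments [2]–[4]. Zhang, Geng and Lai [1] brought this method to high dimensions by applying a sparse group Lasso (SGL) penalty to the increments. Their consistency results assume that all segments are long and all coefficients are bounded. Methods that search over partitions are studied in [5], [6].

A single gross outlier violates both assumptions, because it is a segment of length one with a huge coefficient. One might expect little harm: the fit should jump to the outlier, jump back, and be accurate elsewhere. The existing theory for changes in a mean supports this picture. Fearnhead and Rigaill [7] show that penalized segmentation with an unbounded loss isolates a large outlier between two change-points. The closest work to ours is that of T. Zhang [8, Theorems 3.4 and 4.4], who bounds the error of the fused Lasso and the group fused Lasso inside a segment regardless of the fit outside it. In these models every coordinate is observed at every time. In regression only one linear measurement is observed at each time.

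In this paper, we determine how far the influence of outliers on the SGL estimator can travel. For $k$ outliers the answer is $p^{\mu_k+o(1)}$ time steps, where
$$\mu_k:=1-\frac1{4k}.$$
If this range is polynomially smaller than $n$, almost all of the fit stays bounded. If it is polynomially larger, almost all of the fit can be sent to infinity. This gives a sequence of phase transitions at $p=n^{4/3},\,n^{8/7},\,n^{12/11},\dots$. The same exponent governs the estimation error below each transition.

The first transition has a simple explanation. Jumping to an outlier of size $Y$ along the best coordinate, and then jumping back, costs about $2Y/\sqrt{2\log p}$ in penalty. Alternatively, the fit can jump once, to a vector that explains the outlier and is orthogonal to all later feature vectors, and never return. This costs about $Y/\sqrt{2\log(p/n)}$, which is cheaper when $p>n^{4/3}$.

The main work is to show that nothing worse can happen for any arrangement of the outliers. We prove that the penalty can be cut across a stretch of clean data with no loss in its leading constant. This step uses the curvature of the group term. We then merge the outliers scale by scale, showing that a cluster of them has no more influence than the same number of isolated ones.

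Our question is also related to robust sparse regression. The ordinary Lasso is ruined by one outlier [9]. Giving each observation a penalized outlier parameter, or equivalently using Huber's loss, protects it against corrupted responses [10], [11]. The SGL estimator has such parameters implicitly, but their price cannot be tuned separately. Cho and Li [12] treat heavy tails in change-point regression by truncation, and survey methods based on robust losses. To our knowledge, the breakdown of a fused penalty in high dimensional time-varying regression has not been determined before.

Several of our tools have precedents. Lemma 2(i) is a version of the $\ell_1$ quotient property of Gaussian matrices [14]. The proof of (9) follows the $\ell_1$ embedding argument of [15]. Lemma 3 plays the role that compatibility bounds play in total variation denoising [16].

Section II describes the model, and Section III states the main results. Section IV treats general linear models, Section V studies a modified penalty, and Section VI concludes. The proofs are in the appendices.

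## II. MODEL

### A. Notation

We write $[n]=\{1,\dots,n\}$. An interval is a set of consecutive elements of $[n]$. A *path* is a sequence $h=(h_1,\dots,h_n)$ in $\mathbb R^p$, with the convention $h_0=0$. The path $h\mathbf 1_W$ agrees with $h$ at times in $W$ and is zero elsewhere. The path $h^A$ keeps only the coordinates in $A\subset[p]$.

Given feature vectors $x_t\in\mathbb R^p$, we put $Xh=(x_t^Th_t)_{t\in[n]}$, and let $G$ be the $n\times p$ matrix with rows $x_t^T$. For $z\in\mathbb R^n$, we write $\|z\|_I=\|z\mathbf 1_I\|_2$. Coordinatewise soft thresholding at level $\tau$ is denoted by $S_\tau$. Positive constants $c,C$ do not depend on $n$ and may change between lines. We always take $n$ large.

### B. Problem Formulation

In the model of [1],
$$y_t=x_t^T\beta_t^*+\epsilon_t,\qquad t\in[n],\tag{1}$$
where $\beta^*$ is sparse and piecewise constant. The estimator [1, eq. (7)] has a regularization parameter $\lambda_n>0$ and a mixing weight $\gamma\in(0,1)$. Put $\rho=\gamma/(1-\gamma)$, $\Lambda=n\lambda_n(1-\gamma)/2$ and $N(v)=\|v\|_1+\rho\|v\|_2$. After rescaling, the estimator is
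$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\Lambda R(\beta),\qquad R(\beta)=\sum_{t=1}^nN(\beta_t-\beta_{t-1}).\tag{2}$$

We allow the responses at a set of times $\mathbb O\subset[n]$ to be replaced by arbitrary values, which we call outliers. The remaining times are *clean*. The fit at an outlier is always unbounded, so we localize the breakdown point of [13] as follows.

**Definition 1.** The *damaged set* $\mathbb D(\mathbb O)$ consists of the times $t$ for which $\sup\|\hat\beta_t\|_2=\infty$. The supremum is over all replacements of $(y_i)_{i\in\mathbb O}$ and all minimizers of (2). The *breakdown number* is
$$k^*=\min\{|\mathbb O|:\ |\mathbb D(\mathbb O)|\ge n/2\}.$$

### C. Assumptions on Data

The following conditions are in force throughout.

**A1.** The $x_t$ are i.i.d. $\mathcal N(0,\Sigma)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[l,L]\subset(0,\infty)$, and $\Sigma_{jj}=1$ for all $j$.

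**A2.** The weight $\gamma\in(0,1)$ is fixed, and $\log p/\log n\to a\in(0,\infty)$.

A1 is the design assumption of [1], with standardized features. Model (1) is needed only in Section III-C. Elsewhere the clean responses are arbitrary.

## III. BREAKDOWN

### A. Preliminary

For an interval $W=[b,b']$, define
$$T_W(h)=\sum_{t=b+1}^{b'}N(h_t-h_{t-1}),\qquad R_W(h)=R(h\mathbf 1_W)=N(h_b)+T_W(h)+\mathbf 1\{b'<n\}N(h_{b'}).$$
Let $V$ and $V_W$ be defined like $R$ and $R_W$, with $\|\cdot\|_1$ in place of $N$. For $t\in W$ and intervals $I\subset W$,
$$R_W(h)\ge R_W(h^A)+V_W(h^{A^c}),\qquad \|h_t\|_1\le V_W(h),\qquad V_I(h)\le2V_W(h).\tag{3}$$
Let $\omega_W$ be the number of penalized ends of $W$. Thus $\omega_W=1$ if $n\in W$, and $\omega_W=2$ otherwise.

In terms of the scaled residual $u=(y-X\hat\beta)/\Lambda$, the optimality conditions of (2) are
$$\langle u,Xh\rangle\le R(h)\ \text{ for all }h,\qquad \langle u,X\hat\beta\rangle=R(\hat\beta).\tag{4}$$

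**Definition 2.** A vector $e\in\mathbb R^n$ is *$W$-admissible* if it is supported in $W$ and $\langle e,Xh\rangle\le R_W(h)$ for all paths $h$.

By (4), $u\mathbf 1_W$ is $W$-admissible. Testing on constant paths shows that every $W$-admissible $e$ satisfies
$$N^*(G^Te)\le\omega_W.\tag{5}$$
Here $N^*$ is the dual norm of $N$. Its unit ball is the sum of the cube $[-1,1]^p$ and a Euclidean ball of radius $\rho$. Hence $N^*(w)\le\tau$ exactly when $\|S_\tau(w)\|_2\le\rho\tau$.

For $e\in\mathbb R^n$ we define its energy and its oscillations by
$$\mathcal E(e)=\tfrac12\|e\|_2^2\log p,\qquad \operatorname{osc}_j(e)=\max_{\text{intervals }J}\Big|\sum_{t\in J}e_tx_{tj}\Big|.$$
If $e$ is supported in $W$, then
$$|\langle e,Xh^{\{j\}}\rangle|\le\frac{\operatorname{osc}_j(e)}{\omega_W}\,V_W(h^{\{j\}}).\tag{6}$$
Indeed, summation by parts pairs the increments of $h^{\{j\}}\mathbf 1_W$ with the sums $\sum_{i\ge t}e_ix_{ij}$. These sums lie in a real interval of length $\operatorname{osc}_j(e)$ that contains zero. If $n\notin W$, the increments add up to zero, so the midpoint of that interval can be subtracted.

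The next lemma collects the properties of the design that we need.

**Lemma 1.** There are events $\Omega_n$, depending only on $G$ and with $\mathbb P(\Omega_n)\to1$, on which the following hold.

(a) We have $\max_{t,j}|x_{tj}|\le C\sqrt{\log n}$. Also, $\|Gv\|_2\le C\sqrt{n\log n}\,\|v\|_2$ for all $v$ with at most $n$ nonzero entries.

(b) For all $d\in[n]$, all unit vectors $z\in\mathbb R^n$ with at most $d$ nonzero entries, and all integers $0\le\tau\le n$,
$$\|S_\tau(G^Tz)\|_2\ge\tfrac12\sqrt p\,\exp(-(\tau+2)^2/4)-C\sqrt{d\log n},\tag{7}$$
$$\#\{j:\operatorname{osc}_j(z)\ge\tau+5\}\le C\big(p\exp(-\tau^2/2)+d\log n\big).\tag{8}$$

(c) For all $m\ge1$, sets $A$ with $|A|\le m$, intervals $B$ with $|B|\ge Cm\log n$, and paths $h$,
$$\frac1{|B|}\sum_{t\in B}\|h_t\|_2\le C\sqrt{\frac{\log n}{|B|}}\,\Big(T_B(h^A)+\|Xh\|_B+V_B(h^{A^c})\Big).\tag{9}$$

*Proof:* See Appendix A-A.

**Lemma 2.** Fix $\alpha\in[0,1)$ and $\omega,\nu,\theta>0$. On $\Omega_n$, let $e\in\mathbb R^n$ be any sequence of vectors, possibly depending on $G$, with at most $p^{\alpha+o(1)}$ nonzero entries.

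(i) If $N^*(G^Te)\le\omega$, then $\mathcal E(e)\le\omega^2/(4(1-\alpha))+o(1)$.

(ii) If $\mathcal E(e)\le\nu+o(1)$, then $\#\{j:\operatorname{osc}_j(e)>\theta\}\le p^{\max\{\alpha,\,1-\theta^2/(4\nu)\}+o(1)}$.

(iii) If $\alpha=0$, $\mathcal E(e)\to\nu$ and $\theta^2<4\nu$, then $\|S_\theta(G^Te)\|_2^2\ge p^{1-\theta^2/(4\nu)-o(1)}$.

*Proof:* See Appendix A-B.

By (5) and (i), the scaled residual at one time has energy at most $1+o(1)$, however large the outlier. By (ii), $k$ such residuals push at most $p^{\mu_k+o(1)}$ features above the penalty level $\theta=1$. The following lemma lets us control those features with the clean data.

**Lemma 3 (Cutting and gluing).** Work on $\Omega_n$, and let $|A|\le m$ with $m\ge1$. Let $W_1<\dots<W_q$ be intervals separated by gaps of at least $g\ge C_1m\log^2n$ points. Let $W$ be the smallest interval containing them, let $F=W\setminus\bigcup_iW_i$, and put $\kappa=Cq\log n\sqrt{m/g}$. Then every path satisfies
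$$\sum_iR_{W_i}(h^A)\le R_W(h^A)+\kappa\big(\|Xh\|_F+V_W(h^{A^c})\big).\tag{10}$$

Suppose also that $e=\sum_ie^{(i)}$ with each $e^{(i)}$ being $W_i$-admissible, that $\operatorname{osc}_j(e)\le(1-\eta)\omega_W$ for $j\notin A$, and that $\kappa\le\eta/2$. Then
$$\langle e,Xh\rangle+\frac\eta2V_W(h^{A^c})+\sum_{i:\,e^{(i)}=0}R_{W_i}(h^A)\le R_W(h)+\kappa\|Xh\|_F.\tag{11}$$
Moreover, $e-w$ is $W$-admissible for some $w$ supported in $F$ with $\|w\|_2\le\kappa$.

*Proof:* See Appendix A-C.

The coefficient of $R_W(h^A)$ in (10) must be exactly one. Any loss there would be multiplied by the size of the outliers.

### B. Results for General Models

Each proposition in this subsection holds with probability tending to one, on an event that depends only on the design. It therefore holds simultaneously for all clean responses and all $\lambda_n>0$. The proofs are in Appendix B.

**Proposition 1 (Confinement).** Fix $k\ge1$ and $\delta>0$.

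(i) For every $\mathbb O$ with $|\mathbb O|\le k$, each point of $\mathbb D(\mathbb O)$ is within distance $p^{\mu_k+\delta}$ of $\mathbb O$.

(ii) For every $\mathbb O$, of any size, each point of $\mathbb D(\mathbb O)$ is within distance $Cp\log^2n$ of $\mathbb O$.

The outliers may be clustered at any number of scales, and their positions and values may be chosen after seeing the data. The next result shows that the exponent in (i) is sharp.

**Proposition 2 (Spreading).** Fix $k\ge1$ and $0<\alpha<\mu_k$. Let $n'\le n$ be integers with $n'=p^{\alpha+o(1)}$, and let
$$\mathbb O=\{\,n-n'+i\lfloor n'/\log n\rfloor:\ i\in[k]\,\}.$$
Then $\mathbb D(\mathbb O)\supset[\max\mathbb O,n]$. In particular, $|\mathbb D(\mathbb O)|\ge(1-o(1))n'$.

Here the positions are deterministic, and it suffices to give all the outliers one large value. By (5), the residuals stay bounded as that value grows, even though the later coefficients diverge.

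**Proposition 3 (Breakdown number).** If $a>1$ and $a/(4(a-1))$ is not an integer, then
$$k^*=\Big\lceil\frac a{4(a-1)}\Big\rceil,$$
and this many outliers can damage $n-o(n)$ times. If the ratio is an integer, then $k^*$ is that integer or the next. If $a\le1$, then $k^*=n^{1-a+o(1)}$.

The first cases are listed below.

| Exponent in $p=n^{a+o(1)}$ | $k^*$ |
|---|---|
| $a>4/3$ | $1$ |
| $8/7<a<4/3$ | $2$ |
| $12/11<a<8/7$ | $3$ |
| $16/15<a<12/11$ | $4$ |

The thresholds do not depend on $\lambda_n$, $\gamma$ or $\Sigma$.

### C. Estimation Error with Knowledge of Model Details

We now ask how accurate the estimator is when it does not break down. For this we add two assumptions.

**B1.** Model (1) holds at the clean times, with i.i.d. $\mathcal N(0,\sigma^2)$ noise independent of the design. The path $\beta^*$ has a bounded number of change-points. Each $\beta_t^*$ has at most $s\le p^{\mu_k-c}$ nonzero entries, for some $c>0$.

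**B2.** The set $\mathbb O$ is deterministic and has $k$ points. These points, the change-points, and the times $1$ and $n$ are at mutual distances $n^{1-o(1)}$. Also, $\lambda_n/(\sigma\sqrt{\log n/n})\to\infty$.

For $a\ge1$, the sparsity condition of [1] implies the one in B1. The tuning in B2 exceeds that of [1] by a factor that may diverge arbitrarily slowly.

**Proposition 4 (Worst-case error).** Fix $k\ge1$ with $a\mu_k<1$, and fix $\delta>0$. Under B1 and B2, the following hold with probability tending to one.

(i) For all values of the outliers, $\|\hat\beta_t-\beta_t^*\|_2^2\le\lambda_n^2\,p^{\mu_k+\delta}$ at all but $o(n)$ times.

(ii) If the outliers share a sufficiently large value, then $\|\hat\beta_t-\beta_t^*\|_2^2\ge\lambda_n^2\,p^{\mu_k-\delta}$ at every $t\ge\max\mathbb O$.

*Proof:* See Appendix C.

**Remark 1.** The usual squared error of a Lasso is $\lambda_n^2s$. The outliers thus act like $p^{\mu_k}$ nonzero coefficients. For fixed $\sigma$ and $\lambda_n=n^{-1/2+o(1)}$, the worst-case squared error is $n^{a\mu_k-1+o(1)}$, so consistency persists at every exponent below the threshold. When $p=n$ and $s$ is bounded, one outlier produces squared error $n^{-1/4+o(1)}$. The bound stated in [1] for clean data is $n^{-1/2+o(1)}$.

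## IV. GENERAL LINEAR MODELS

For general linear models, [1, eq. (22)] replaces the squared loss by $\sum_t\{\Phi(x_t^T\beta_t)-y_tx_t^T\beta_t\}$. The thresholds are unchanged whenever the mean $\Phi'$ ranges over the whole real line.

**Proposition 5.** Let $\Phi:\mathbb R\to\mathbb R$ be convex and differentiable, with $\Phi'(\zeta)\to\pm\infty$ as $\zeta\to\pm\infty$. Then Propositions 1–3 hold for this loss.

*Proof:* See Appendix D-A.

The logistic and Poisson models do not satisfy this hypothesis, and we make no claim about them.

## V. PENALIZING BOTH ENDS

The penalty in (2) charges for the first coefficient vector but not for the last. A path that never returns therefore saves a factor of two, and the square of this factor is the $4$ in $\mu_k$. This suggests a simple modification.

**Proposition 6.** Replace $R(\beta)$ in (2) by $R(\beta)+N(\beta_n)$. Then, with probability tending to one, Proposition 1(i) holds with $1-1/k$ in place of $\mu_k$. Conversely, let $n'\le n$ satisfy $n'=p^{\alpha+o(1)}$ with $0<\alpha<1-1/k$. Then, with probability tending to one, some set of $k$ outliers damages at least $n'/k$ times.

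*Proof:* See Appendix D-B.

With the additional term, a single outlier damages only $p^{o(1)}$ times, for every $a$. For $a>1$, the critical number of outliers for damaging a positive fraction of the fit rises from $a/(4(a-1))$ to $a/(a-1)$.

## VI. CONCLUSION

We have determined how far outliers can damage the SGL change-point estimator, how many are needed to break it down, and what error they cause below that number. All three answers follow from the exponent $1-1/(4k)$. The results are asymptotic and concern corrupted responses. We have not settled the critical cases $a=4k/(4k-1)$, corrupted features, or the endpoint $\gamma=0$.

## APPENDIX A: PROOFS OF THE SUPPORTING LEMMAS

### A. Proof of Lemma 1

We use Gaussian concentration [17] in the following form. A function of $G$ that is $K$-Lipschitz in the Frobenius norm has variance at most $LK^2$. It deviates from its mean by more than $r$ with probability at most $2\exp(-r^2/(2LK^2))$.

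Part (a) follows from union bounds over the entries and over the at most $p^n$ supports of size $\min\{n,p\}$. Each corresponding submatrix has expected operator norm at most $2\sqrt{Ln}$.

For (b), fix $z$ and $\tau$, and put
$$f_1=\|S_\tau(G^Tz)\|_2,\qquad f_2=\Big(\sum_j(\operatorname{osc}_j(z)-\tau-4)_+^2\Big)^{1/2}.$$
Both functions are $1$-Lipschitz in $G$ and $\|G\|_F$-Lipschitz in $z$. Each column of $G$ is a standard Gaussian vector. Hence, with $\xi\sim\mathcal N(0,1)$,
$$\mathbb Ef_1^2\ge p\,\mathbb P(\tau+1\le|\xi|\le\tau+2)\ge\tfrac p4\exp(-(\tau+2)^2/2),$$
and $\mathbb Ef_1\ge(\mathbb Ef_1^2)^{1/2}-\sqrt L$.

Doob's $L^2$ inequality gives $\mathbb E\operatorname{osc}_j(z)\le4$. One-sided concentration in column $j$ then gives $\mathbb P(\operatorname{osc}_j(z)>4+r)\le\exp(-r^2/2)$. Integrating, we obtain $\mathbb Ef_2^2\le2p\exp(-\tau^2/2)$.

The $d$-sparse unit vectors have an $(np)^{-1}$-net of size at most $(3n^2p)^d$, and $\|G\|_F\le np$ by (a). A union bound over the nets, $d$ and $\tau$ shows that, for all $z$, the above bounds on the means hold for $f_1$ and $f_2$ themselves up to $C\sqrt{d\log n}$. This proves (7). It also proves (8), since the count there is at most $f_2^2$.

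For (c), fix $B$ and let
$$\Xi=\sup_{V_B(h)\le1}\ \sum_{t\in B}\big(\mathbb E|x_t^Th_t|-|x_t^Th_t|\big).$$
Symmetrization and the contraction principle [17], followed by summation by parts, give
$$\mathbb E\,\Xi\le2\,\mathbb E\sup_{V_B(h)\le1}\sum_{t\in B}x_t^Th_t\le2\,\mathbb E\max_{t\in B,\,j}\Big|\sum_{i\in B,\,i\ge t}x_{ij}\Big|\le C\sqrt{|B|\log n}.$$
The function $\Xi$ is $\sqrt{|B|}$-Lipschitz, and $\mathbb E|x_t^Th_t|\ge\sqrt{2l/\pi}\,\|h_t\|_2$. By a union bound, for all intervals $B$ and all $h$,
$$\sum_{t\in B}\|h_t\|_2\le C\sqrt{|B|}\,\|Xh\|_B+C\sqrt{|B|\log n}\,V_B(h).$$
Finally, $V_B(h)=V_B(h^A)+V_B(h^{A^c})$ and
$$V_B(h^A)\le2\sqrt m\min_{t\in B}\|h_t\|_2+2T_B(h^A).$$
When $|B|\ge Cm\log n$, the term containing the minimum can be absorbed on the left. This gives (9). ∎

### B. Proof of Lemma 2

We may assume $e\ne0$, and we put $z=e/\|e\|_2$.

For (i), fix $\alpha'\in(\alpha,1)$ and take $\tau=\lfloor\sqrt{2(1-\alpha')\log p}\rfloor$. By (7), $\|S_\tau(G^Tz)\|_2\ge p^{\alpha'/2-o(1)}>\rho\tau$. Thus $N^*(G^Tz)>\tau$ and $\|e\|_2<\omega/\tau$. Now let $\alpha'\downarrow\alpha$.

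For (ii), apply (8) with an integer $\tau=(1-o(1))\theta\sqrt{\log p/(2\nu)}$ that satisfies $\tau+5\le\theta/\|e\|_2$.

For (iii), apply (7) with $\tau=\lceil\theta/\|e\|_2\rceil$, and use $\|S_\theta(G^Te)\|_2\ge\|e\|_2\|S_\tau(G^Tz)\|_2$. ∎

### C. Proof of Lemma 3

We first bound the value of a path next to an interval by its variation on that interval.

**Lemma 4.** Work on $\Omega_n$, and let $|A|\le m$ with $m\ge1$. Let $I$ be an interval with $|I|\ge C_0m\log^2n$, and let $t_0\in[n]\setminus I$ be adjacent to $I$. Then
$$N(h^A_{t_0})\le T_{I\cup\{t_0\}}(h^A)+2\kappa_IQ,$$
where $\kappa_I=C\log n\sqrt{m/|I|}$ and $Q=\|Xh\|_I+V_I(h^{A^c})$.

*Proof:* We treat the case where $t_0$ is to the left of $I$. The other case is symmetric. Put
$$f(t)=N(h^A_{t_0})-T_{[t_0,t]}(h^A),\qquad\psi(t)=N(h_t^A)-f(t).$$
The function $f$ is nonincreasing. By the triangle inequality, $\psi$ is nonnegative and nondecreasing. We must show that $f(\max I)\le2\kappa_IQ$, so we may assume that $f>0$ on $I$.

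*Step 1: geometric decay.* Let $J=\lceil4\log_2n\rceil$. Take consecutive blocks $B_0,\dots,B_J$ in $I$, each of length $\lfloor|I|/(J+1)\rfloor$, and write $f_i=f(\max B_i)$. For large $C_0$ we have $n^{-1/2}\le\kappa_I\le1$. Also, $N(h_t^A)\le(1+\rho)\sqrt m\,\|h_t\|_2$. By (9), each $B_i$ with $i\ge1$ therefore contains a time $t_i$ such that
$$f_i\le N(h^A_{t_i})\le\kappa_I\big(T_{B_i}(h^A)+Q\big)\le f_{i-1}-f_i+\kappa_IQ.$$
It follows that
$$f_i\le2^{-i}f_0+\kappa_IQ.\tag{12}$$
For $t\in B_0$, we also obtain
$$\psi(t)\le\psi(t_J)\le N(h^A_{t_J})\le f_{J-1}+\kappa_IQ\le2n^{-4}f_0+2Q.\tag{13}$$

*Step 2: curvature.* It remains to bound $f_0$ by a polynomial multiple of $Q$. This is where $\rho>0$ is used. Let $v=h^A_{t_0}/\|h^A_{t_0}\|_2$. Applying (9) to the constant path $v$ gives a time $t\in B_0$ with $|x_t^Tv|\ge c/\sqrt{\log n}$. With $w=h_t^A$,
$$\psi(t)\ge\rho\big(\|w\|_2+\|h^A_{t_0}-w\|_2-\|h^A_{t_0}\|_2\big)\ge\rho\big(\|w\|_2-\langle v,w\rangle\big).$$
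Hence $\big\|w-\|w\|_2v\big\|_2^2\le2\|w\|_2\psi(t)/\rho$.

By Lemma 1(a) and (3), $|x_t^Tw|\le C\sqrt{\log n}\,Q$. Since $w$ and $v$ are supported in $A$,
$$\frac{c\|w\|_2}{\sqrt{\log n}}\le\|w\|_2\,|x_t^Tv|\le C\sqrt{\log n}\,Q+C\sqrt{m\log n}\,\sqrt{\|w\|_2\psi(t)}.$$
Thus $\|w\|_2\le Cm\log^2n\,(Q+\psi(t))$, and so
$$f_0\le N(w)\le Cn^2(Q+\psi(t)).$$
Together with (13), this gives $f_0\le Cn^2Q$. Now (12) yields $f(\max I)\le f_J\le Cn^{-2}Q+\kappa_IQ\le2\kappa_IQ$. ∎

To prove (10), split each gap into two halves. Apply Lemma 4 to each half and the adjacent endpoint of a $W_i$. This bounds the inner endpoint terms of $\sum_iR_{W_i}(h^A)$ by variations over the gaps, and no increment is used twice. Adding the inequalities and using (3) gives (10).

Next, admissibility and (6) give
$$\langle e,Xh^A\rangle\le\sum_{i:\,e^{(i)}\ne0}R_{W_i}(h^A),\qquad\langle e,Xh^{A^c}\rangle\le(1-\eta)V_W(h^{A^c}).$$
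Combining these with (10) and (3) proves (11).

By (11), the functional $h\mapsto\langle e,Xh\rangle$ is a subgradient at zero of $R_W(h)+\kappa\|Xh\|_F$. The sum rule for subdifferentials writes it as a functional dominated by $R_W$ plus $\langle w,Xh\rangle$, where $w$ is supported in $F$ and $\|w\|_2\le\kappa$. This is the last assertion. ∎

## APPENDIX B: PROOFS OF THE RESULTS IN SECTION III-B

### A. Proof of Proposition 1

Suppose that (i) fails for some design in $\Omega_n$, for infinitely many $n$. For these $n$, choose clean responses, $\Lambda$, a set $\mathbb O$ with $|\mathbb O|\le k$, and a time $t_0\in\mathbb D(\mathbb O)$ at distance more than $p^{\mu_k+\delta}$ from $\mathbb O$. The number
$$H=1+\Lambda^{-1}\sum_{t\notin\mathbb O}\sup_{\zeta\in\mathbb R}\big\{(y_t-\zeta)\zeta+\Lambda|\zeta|\big\}$$
is finite and does not depend on the outliers. We can therefore choose the outliers and a minimizer so that $\|\hat\beta_{t_0}\|_1>nH$.

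*Step 1: clusters.* Call the points of $\mathbb O\cup\{1,t_0,n\}$ marked. Pass to a subsequence along which their number, order and roles are fixed. We may also assume that $\log(\text{distance})/\log p$ converges for each consecutive pair of marked points. Call the limit the exponent of the pair.

An *$\alpha$-cluster* is a maximal interval with marked endpoints in which every consecutive pair has exponent at most $\alpha$. It may be a single point, and its length is at most $p^{\alpha+o(1)}$. For a cluster $W$, write $k_W=|\mathbb O\cap W|$.

*Step 2: one unit of energy per outlier.* We claim that for every $\alpha$-cluster $W$ with $\alpha\le\mu_k$, there is a $W$-admissible vector $e_W$ such that
$$e_W=u\ \text{ on }\mathbb O\cap W,\qquad\mathcal E(e_W)\le k_W+o(1).\tag{14}$$
We use induction on the number of marked points in $W$. If $k_W=0$, take $e_W=0$. Otherwise, let $\alpha$ be the largest exponent inside $W$, with $\alpha=0$ for a single point.

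If $k_W\ge\omega_W^2/(4(1-\alpha))$, take $e_W=u\mathbf 1_W$. Then (14) follows from (5) and Lemma 2(i). This case includes $\alpha=0$.

In the remaining case, $\alpha>0$ and $1-\omega_W^2/(4k_W)<\alpha$. Cutting $W$ at the pairs of exponent $\alpha$ leaves $\alpha'$-clusters $W_1,\dots,W_q$, for some $\alpha'<\alpha$. By induction, $e=\sum_ie_{W_i}$ has energy at most $k_W+o(1)$. It has at most $p^{\alpha'+o(1)}$ nonzero entries. For a small fixed $\eta>0$, Lemma 2(ii) shows that
$$A=\{j:\operatorname{osc}_j(e)>(1-\eta)\omega_W\}$$
has at most $p^{\alpha-c}$ elements. The gaps have length $p^{\alpha+o(1)}$, so Lemma 3 applies with $\kappa\le p^{-c/2+o(1)}$. It gives a $W$-admissible vector $e_W=e-w$. Since $w$ lives on the gaps and $\mathcal E(w)\to0$, (14) holds.

*Step 3: gluing the whole sample.* Now let $W_1,\dots,W_q$ be the $\mu_k$-clusters. The smallest interval containing them is $[n]$, for which $\omega_{[n]}=1$. Their gaps have length at least $p^{\mu_k+c}$ for some $c>0$. The cluster containing $t_0$ has no outlier, so its vector in (14) is zero.

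The vector $e=\sum_ie_{W_i}$ has energy at most $k+o(1)$ and at most $p^{\mu_k+o(1)}$ nonzero entries. For a small fixed $\eta$, Lemma 2(ii) shows that $A=\{j:\operatorname{osc}_j(e)>1-\eta\}$ has at most $p^{\mu_k+c/2}$ elements. Apply (11) to $h=\hat\beta$, and write $z=X\hat\beta$. By (3) and (4),
$$\frac\eta2\|\hat\beta_{t_0}\|_1\le R(\hat\beta)-\langle e,z\rangle+\kappa\|z\|_F=\langle u-e,z\rangle+\kappa\|z\|_F.$$
We have $u=e$ on $\mathbb O$, $F\cap\mathbb O=\emptyset$, and $\|e\|_\infty+\kappa\le1$. The right side is therefore at most
$$\sum_{t\notin\mathbb O}(u_tz_t+|z_t|)\le H.$$
This contradicts $\|\hat\beta_{t_0}\|_1>nH$ and proves (i).

For (ii), put $g=\lceil C_1p\log^2n\rceil$ and suppose that no outlier is within distance $g$ of $t$. Apply (10) with $A=[p]$ to the intervals $[1,t-g-1]$, $\{t\}$ and $[t+g+1,n]$. If an outer interval is empty, omit it and extend the middle one to that end of $[n]$. The restrictions of $u$ to the outer intervals are admissible. With $z=X\hat\beta$, (4) then gives
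$$\|\hat\beta_t\|_1\le\sum_{|i-t|\le g}\big\{\Lambda^{-1}(y_i-z_i)z_i+\kappa|z_i|\big\}.$$
Each summand is bounded above independently of the outliers, so $t\notin\mathbb D(\mathbb O)$. ∎

### B. Proof of Proposition 2

We begin with three facts that will be used again.

First, let $|I|\le p^{\alpha+o(1)}$ with $\alpha<1$. Lemma 2(i) bounds the set of vectors $e$ supported in $I$ with $N^*(G^Te)\le1$. In particular, the rows indexed by $I$ are linearly independent. By norm duality, the maximum of $\langle e,\mathbf 1_{\mathbb O}\rangle$ over this set is the least norm $N(v)$ of an interpolant of $\mathbf 1_{\mathbb O}$ on $I$. Thus some $v\in\mathbb R^p$ satisfies
$$x_t^Tv=\mathbf 1_{\mathbb O}(t)\ \ (t\in I),\qquad N(v)^2\le\frac{(1+o(1))\,|\mathbb O\cap I|}{2(1-\alpha)\log p}.\tag{15}$$

Second, suppose that a path $h^\circ$ has $Xh^\circ=\mathbf 1_{\mathbb O}$, and set all outliers equal to $Y$. As $Y\to\infty$, with $n$ and the other data fixed, all minimizers satisfy
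$$u=O(1),\qquad X\hat\beta=Y\mathbf 1_{\mathbb O}+O(1),\qquad R(\hat\beta)\le YR(h^\circ)+O(1).\tag{16}$$
The first two statements follow from (5) applied to single times. The third follows by comparing the objective at $\hat\beta$ and at $Yh^\circ$.

Third, if $\mathbb O$ is deterministic and has bounded size, the Gaussian tail bound shows that, with probability tending to one,
$$\|x_t\|_\infty\le\sqrt{2\log p}\qquad(t\in\mathbb O).\tag{17}$$
In that case $r\mathbf 1_{\{t\}}$ is $\{t\}$-admissible whenever $t\in\mathbb O\setminus\{n\}$ and $|r|\le\sqrt{2/\log p}$.

Now let $\mathbb O$ be as in the proposition, and let $I$ consist of the last $n'$ times. Take $h^\circ=v\mathbf 1_I$ with $v$ from (15), so that $R(h^\circ)=N(v)$.

Put $\nu=\min\{k,\,1/(2(1-\alpha))\}$. Since $\alpha<\mu_k$, we have $1<4\nu(1-\alpha)\le2$. The vector
$$e=\sqrt{\frac{2\nu}{k\log p}}\ \mathbf 1_{\mathbb O}$$
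has energy $\nu$, and its individual entries are admissible by (17). By Lemma 2(ii), the set $A=\{j:\operatorname{osc}_j(e)>3/2\}$ has at most $p^{\alpha-c}$ elements, because
$$1-\frac9{16\nu}\le1-\frac98(1-\alpha)<\alpha.$$

Apply (11) to the single points of $\mathbb O$, with $W=[\min\mathbb O,\max\mathbb O]$, $\omega_W=2$ and $\eta=1/4$. For $t\ge\max\mathbb O$, the triangle inequality gives $R_W(\hat\beta)\le R(\hat\beta)+N(\hat\beta_t)$. Using (16), we obtain
$$N(\hat\beta_t)\ge Y\Big(\sqrt{2k\nu/\log p}-N(v)\Big)-O(1).$$
The bracket is positive by (15), since $4\nu(1-\alpha)>1$. Letting $Y\to\infty$ completes the proof. ∎

### C. Proof of Proposition 3

Let $a>1$. If $1\le k<a/(4(a-1))$, then $a\mu_k<1$, and Proposition 1(i) gives $|\mathbb D(\mathbb O)|=o(n)$ whenever $|\mathbb O|\le k$. If $k>a/(4(a-1))$, then Proposition 2 applies with $n'=n$ and $\alpha=1/a$. Together with $\mathbb D(\emptyset)=\emptyset$, this proves the statements for $a>1$.

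Let $a\le1$. Proposition 1(ii) gives $k^*\ge cn/(p\log^2n)$. For the converse, fix $\alpha\in(0,1)$ and put $\ell=\lfloor p^\alpha\rfloor$ and $g=\lfloor\ell/\log n\rfloor$. Let $\mathbb O$ consist of the multiples of $g$.

Partition $[n]$ into $\lceil n/\ell\rceil$ intervals of length at most $\ell$. Each contains at most $2\log n$ outliers. Applying (15) on each interval gives a path with $Xh^\circ=\mathbf 1_{\mathbb O}$ and $R(h^\circ)\le Cn/\ell$.

Set all outliers equal to $Y$. By (16) and Lemma 1(a), $\|\hat\beta_t\|_1\ge cY/\sqrt{\log n}-O(1)$ on $\mathbb O$. Suppose that $q$ of the maximal clean intervals contain an undamaged time, and choose one such time in each. An outlier lies between any two chosen times, so
$$R(\hat\beta)\ge(q-1)\,cY/\sqrt{\log n}-O(1).$$
Comparison with (16) gives $q\le1+Cn\sqrt{\log n}/\ell$. Hence at most $qg=o(n)$ times are undamaged, and $k^*\le n/g=n^{1-a\alpha+o(1)}$. Now let $\alpha\uparrow1$. ∎

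## APPENDIX C: PROOF OF THE RESULT IN SECTION III-C

Write $\mu=\mu_k$, $h=\hat\beta-\beta^*$, $z=(Xh)\mathbf 1_{\mathbb O^c}$ and $e=u\mathbf 1_{\mathbb O}$. Set $\epsilon_t=0$ on $\mathbb O$, so that
$$\Lambda u=\Lambda e+\epsilon-z.\tag{18}$$
Applying (5) and Lemma 2(i) to each outlier gives $\mathcal E(e)\le k+o(1)$.

With probability tending to one, all intervals $B$ with $|B|\ge\log n$ satisfy
$$\|\epsilon\|_B\le C\sigma\sqrt{|B|},\qquad\max_j\operatorname{osc}_j(\epsilon\mathbf 1_B)\le C\sigma\sqrt{|B|\log n}.\tag{19}$$
The first inequality is a chi-square tail bound. The second follows from a Gaussian union bound after conditioning on $\epsilon$. We work on $\Omega_n$ and assume (17) and (19). By B2, $\sigma\sqrt{n\log n}=o(\Lambda)$.

### A. A Basic Inequality

Let $A_0$ be the union of the supports of the $\beta_t^*$. Let $A\supset A_0$ with $|A|\le m$ and $1\le m\le n^{1-c}$. As the intervals $W_i$, take $\{t\}$ for each $t\in\mathbb O\cup\{1,n\}$, and $[t-1,t]$ for each change-point $t$. Define
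$$\Gamma=R(h^A)-\sum_iR_{W_i}(h^A),\qquad U=V(h^{A^c}),\qquad Q=\|z\|_2+U.$$

For the interval $W_i$ attached to a change-point $t$, or to $t=1$, we have $R_{W_i}(h^A)\ge2N(h^A_t-h^A_{t-1})$. Also, $\langle e,Xh^A\rangle\le\sum_{t\in\mathbb O}R_{\{t\}}(h^A)$. By (4), (3) and the triangle inequality,
$$\langle u,Xh\rangle\ge R(\hat\beta)-R(\beta^*)\ge\Gamma+U+\langle e,Xh^A\rangle.$$
Substituting (18) gives
$$\|z\|_2^2+\Lambda(\Gamma+U)\le\langle\epsilon,z\rangle+\Lambda\langle e,Xh^{A^c}\rangle.\tag{20}$$

To control the noise, put $\ell=\lceil m\log^3n\rceil$ and divide each gap between the $W_i$ as follows. At each end, set aside $\ell$ boundary points. Moving inward, take blocks of lengths $\ell,2\ell,4\ell,\dots$, until between one eighth and one quarter of the gap has been used on that side. The remainder is one central block.

There are $O(\log n)$ blocks $B$, and $\sum_B\sqrt{|B|}\le C\sqrt n$. Each block is separated from all the $W_i$ by at least $|B|/6$ points. Apply (10) to the $W_i$, first alone and then together with $B$. This gives
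$$\Gamma\ge-n^{o(1)}\sqrt{m/n}\;Q,\qquad R_B(h^A)\le\Gamma+n^{o(1)}\sqrt{m/|B|}\;Q.\tag{21}$$

We use the Cauchy–Schwarz inequality on the boundary points and (6) on the blocks. By (19) and (21),
$$\begin{aligned}\langle\epsilon,z\rangle&\le C\sigma\sqrt\ell\,\|z\|_2+C\sigma\sum_B\sqrt{|B|\log n}\,\big(R_B(h^A)+2U\big)\\&\le o(\Lambda)(\Gamma_++U)+n^{o(1)}\Lambda\sqrt{m/n}\;Q.\end{aligned}$$
Insert this into (20), and use the first part of (21) to replace $\Gamma$ by its positive part $\Gamma_+$. Since $m\le n^{1-c}$, Young's inequality gives
$$\tfrac12\|z\|_2^2+(1-o(1))\Lambda(\Gamma_++U)\le\Lambda\langle e,Xh^{A^c}\rangle+n^{o(1)}\Lambda^2m/n.\tag{22}$$

### B. Proof of Proposition 4(i)

Fix $\eta\in(0,1/4]$ with $3\eta<\delta$ and $a(\mu+\eta)<1$. By Lemma 2(ii) and B1, the set
$$A_1=A_0\cup\{j:\operatorname{osc}_j(e)>1-\eta\}$$
has at most $m=p^{\mu+\eta}$ elements. For $A=A_1$, (6) gives $\langle e,Xh^{A^c}\rangle\le(1-\eta)U$. Then (22) yields
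$$\|z\|_2+\Gamma_++U\le n^{o(1)}\Lambda\sqrt{m/n}.$$
By (9) and (21),
$$\frac1n\sum_B\sum_{t\in B}\|h_t\|_2\le n^{o(1)}\frac\Lambda n\sqrt m=n^{o(1)}\lambda_n\,p^{(\mu+\eta)/2}.$$
The blocks cover all but $o(n)$ times, so Markov's inequality proves (i). ∎

### C. Proof of Proposition 4(ii)

Set all outliers equal to $Y$. We first show that their residuals have full energy. Let $e^\circ=\sqrt{2/\log p}\,\mathbf 1_{\mathbb O}$, which has energy $k$. By (17) and Lemma 2(ii), inequality (11) applies to $e^\circ$ and the intervals $W_i$, with $A=\{j:\operatorname{osc}_j(e^\circ)>1-\eta\}$. As $Y\to\infty$, it gives
$$\langle e^\circ,X\hat\beta\rangle\le R(\hat\beta)+O(1)=\langle u,X\hat\beta\rangle+O(1).$$
By (16), $\sum_{t\in\mathbb O}e_t\ge k\sqrt{2/\log p}-O(1/Y)$. The Cauchy–Schwarz inequality now gives $\mathcal E(e)\ge k-1/n$ for all large $Y$. Hence $\mathcal E(e)\to k$.

Next we bound $\|z\|_2$ from below. Put $v=S_{1+\eta}(G^Te)$. By Lemma 2, $v$ has at most $n$ nonzero entries and $\|v\|_2^2\ge p^{\mu-\eta}$. The definition of $v$, together with (5) and (19), gives
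$$\langle v,G^Te\rangle=(1+\eta)\|v\|_1+\|v\|_2^2,\qquad\langle v,G^Tu\rangle\le N(v),\qquad\|G^T\epsilon\|_\infty\le\eta\Lambda.$$
By (18), $\langle Gv,z\rangle\ge\Lambda(\|v\|_2^2-\rho\|v\|_2)$. Lemma 1(a) then implies
$$\|z\|_2^2\ge n^{-o(1)}\Lambda^2p^{\mu-\eta}/n.\tag{23}$$

Finally, we use (22) with the smaller set $A=A_0\cup\{j:\operatorname{osc}_j(e)>3/2\}$. It has at most $p^{\mu-c_1}$ elements, where $c_1>0$ does not depend on $\eta$. We may therefore assume that $\eta<c_1$.

Fix $t\ge\max\mathbb O$. For $j\in A_1\setminus A$, apply (6) on $[1,\max\mathbb O]$ to get
$$\langle e,Xh^{\{j\}}\rangle\le\tfrac34\big(V(h^{\{j\}})+|h_{tj}|\big).$$
For $j\notin A_1$, apply (6) on $[n]$. Summing over $j\notin A$, we find
$$\langle e,Xh^{A^c}\rangle\le(1-\eta)U+p^{(\mu+\eta)/2}\|h_t\|_2.$$
The last term of (22) is negligible compared with (23). Consequently,
$$\|h_t\|_2\ge n^{-o(1)}\frac\Lambda n\,p^{(\mu-3\eta)/2}.$$
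Since $3\eta<\delta$, this proves (ii). ∎

## APPENDIX D: PROOFS OF THE RESULTS IN SECTIONS IV AND V

### A. Proof of Proposition 5

Let $\Lambda$ again denote the coefficient of $R$. The conditions (4) hold with $u_t=(y_t-\Phi'(x_t^T\hat\beta_t))/\Lambda$. Apart from (4), the proof of Proposition 1 used the loss only to bound $(y_t-\zeta)\zeta+C\Lambda|\zeta|$ from above. The function $(y_t-\Phi'(\zeta))\zeta+C\Lambda|\zeta|$ is also bounded above, so that proof applies.

The remaining proofs need only a family of outlier values and minimizers satisfying (16). To construct it, minimize the clean loss plus $\Lambda R(\beta)$ subject to $x_t^T\beta_t=Y$ on $\mathbb O$. A minimizer $\hat\beta$ exists because the clean loss is bounded below and $R$ is a norm. Comparison with $Yh^\circ$ gives the third part of (16).

The Lagrange multipliers supply numbers $u_t$, $t\in\mathbb O$, for which (4) holds. Thus $\hat\beta$ minimizes the unconstrained problem with outliers $y_t=\Phi'(Y)+\Lambda u_t$. By (5), $u$ is bounded. Hence $\Phi'(x_t^T\hat\beta_t)$ is bounded at clean times, and so is $x_t^T\hat\beta_t$. This proves (16). ∎

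### B. Proof of Proposition 6

Define $R$ and $V$ with the additional end term. Then $R_W$ and $V_W$ contain both end terms for every $W$. Equations (3)–(6) and Lemmas 1–4 remain valid, with $\omega_W=2$ throughout.

Repeat the proof of Proposition 1(i) with $1-1/k$ in place of $\mu_k$. In Step 3, the exceptional set becomes $\{j:\operatorname{osc}_j(e)>2(1-\eta)\}$. By Lemma 2(ii), it has at most $p^{1-(1-\eta)^2/k+o(1)}$ elements, which is what that step requires.

For the converse, let $g=\lfloor n'/k\rfloor$ and $\mathbb O=\{g,2g,\dots,kg\}$, and set all outliers equal to $Y$. Applying (15) on $[1,n']$, and then (16), gives
$$R(\hat\beta)\le(2+o(1))\,Y\sqrt{\frac k{2(1-\alpha)\log p}}+O(1).$$
If each of the $k-1$ gaps between the outliers contained an undamaged time, then (17) would give
$$R(\hat\beta)\ge2\sum_{t\in\mathbb O}\|\hat\beta_t\|_1-O(1)\ge\frac{2kY}{\sqrt{2\log p}}-O(1).$$
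These bounds are incompatible as $Y\to\infty$, because $k(1-\alpha)>1$. Hence one whole gap is damaged, together with its two endpoints. This gives at least $g+1\ge n'/k$ damaged times. ∎

## REFERENCES

[1] B. Zhang, J. Geng and L. Lai, "Change-point estimation in high dimensional regression models," manuscript.

[2] Z. Harchaoui and C. Lévy-Leduc, "Multiple change-point estimation with a total variation penalty," *J. Amer. Statist. Assoc.*, vol. 105, 2010.

[3] H. Ohlsson, L. Ljung and S. Boyd, "Segmentation of ARX-models using sum-of-norms regularization," *Automatica*, vol. 46, 2010.

[4] K. Bleakley and J.-P. Vert, "The group fused Lasso for multiple change-point detection," arXiv:1106.4199, 2011.

[5] F. Leonardi and P. Bühlmann, "Computationally efficient change point detection for high-dimensional regression," arXiv:1601.03704, 2016.

[6] A. Rinaldo, D. Wang, Q. Wen, R. Willett and Y. Yu, "Localizing changes in high-dimensional regression models," arXiv:2010.10410, 2020.

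[7] P. Fearnhead and G. Rigaill, "Changepoint detection in the presence of outliers," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[8] T. Zhang, "Element-wise estimation error of a total variation regularized estimator for change point detection," arXiv:1901.00914, 2019.

[9] A. Alfons, C. Croux and S. Gelper, "Sparse least trimmed squares regression for analyzing high-dimensional large data sets," *Ann. Appl. Statist.*, vol. 7, 2013.

[10] N. H. Nguyen and T. D. Tran, "Robust Lasso with missing and grossly corrupted observations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] A. S. Dalalyan and P. Thompson, "Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator," arXiv:1904.06288, 2019.

[12] H. Cho and H. Li, "Tail-robust change point detection and estimation in high-dimensional regression," arXiv:2612.22385, 2026.

[13] D. L. Donoho and P. J. Huber, "The notion of breakdown point," in *A Festschrift for Erich L. Lehmann*, Wadsworth, 1983.

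[14] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, 2010.

[15] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, vol. 51, 2014.

[16] A. S. Dalalyan, M. Hebiri and J. Lederer, "On the prediction performance of the Lasso," *Bernoulli*, vol. 23, 2017.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
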